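# On the degeneracy of diagonal subdifferential operators: a sharp logarithmic threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $f$ be a concave-convex bifunction which vanishes on the diagonal. Iusem and Svaiter proved that its diagonal subdifferential $S_f$ is maximal monotone, in reflexive spaces or under a constraint qualification. We ask how far this conclusion can be strengthened when $f$ is of class $C^2$ on $U\times U$, with $U\subset\mathbb R^n$ open and convex. Suppose that the Hessian of $f$ has, locally, a modulus of continuity $o(1/\log(1/t))$. We prove that if the symmetric part of the Jacobian of $S_f$ has constant rank, then its kernels are tangent to a foliation of $U$ by pieces of affine subspaces. Consequently, with no assumption on the rank, strict monotonicity of $S_f$ implies local strong monotonicity on a dense open set. We then construct, for every $n\ge2$, a bifunction whose Hessian has modulus $O(1/\log(1/t))$ and for which both conclusions fail. Finally, we show that a monotone $C^\infty$ operator satisfying the constant rank assumption is locally generated by a concave-convex bifunction of class $C^2$, or equivalently of class $C^\infty$, exactly when it has such a foliation.

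**Key words:** Diagonal subdifferential, saddle function, strong monotonicity, Dini–Lipschitz condition, equilibrium problem.

**Mathematical Subject Classification:** 47H05, 49J35, 26B25.

## 1 Introduction

Let $C$ be a nonempty closed convex subset of a Banach space $X$, and let $f:C\times C\to\mathbb R$ vanish on the diagonal. The *diagonal subdifferential* of $f$ is the operator with empty values outside $C$ given on $C$ by

$$S_f(x)=\{x^*\in X^*: f(x,y)\ge\langle y-x,x^*\rangle\ \ \forall y\in C\}.$$

We say that $f$ *generates* $S_f$. The zeros of $S_f$ are the solutions of the equilibrium problem associated with $f$, so the monotonicity properties of $S_f$ determine which tools are available for that problem. Extending [7], Iusem and Svaiter obtained the following result, contained in Theorem 3 of [8]; see also Boţ and Grad [3].

**Theorem 1.** *Let $f(\cdot,y)$ be concave and upper semicontinuous and let $f(x,\cdot)$ be convex and lower semicontinuous, for all $x,y\in C$. If $X$ is reflexive, or if the cone generated by $C-x^0$ is a closed subspace for some $x^0\in C$, then $S_f$ is maximal monotone.*

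For nonsmooth $f$ one cannot expect a stronger conclusion. By the representation theorem of Krauss [9], every continuous monotone map of $\mathbb R^n$, for instance, is generated by such a bifunction; see [2] and [5] for later developments. We will see that a sufficiently smooth bifunction imposes a further geometric restriction on its operator, and we will determine how much smoothness this takes.

The model case is $f(x,y)=\phi(y)-\phi(x)$, where $S_f=\nabla\phi$. For it one has the following classical facts, due to Hartman and Nirenberg [6] and to Bernstein and Toupin [1], respectively. They will not be used in our proofs.

**Theorem 2.** *Let $\phi$ be a convex $C^2$ function on an open convex set $U\subset\mathbb R^n$.*

*i) If $\nabla^2\phi$ has constant rank, then $\nabla\phi$ is constant on $U\cap(x+\ker\nabla^2\phi(x))$ for each $x\in U$.*

*ii) If $\phi$ is strictly convex, then $\nabla^2\phi$ is positive definite on a dense open set.*

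To formulate analogous properties for a monotone $C^1$ map $T:U\to\mathbb R^n$, put

$$E(x)=\tfrac12\big(DT(x)+DT(x)^t\big),\qquad N(x)=\ker E(x),\qquad P(x,y)=\langle T(y)-T(x),y-x\rangle .$$

The matrix $E(x)$ is positive semidefinite. It is positive definite exactly when $T$ is strongly monotone near $x$. The map $T$ is strictly monotone when $P(x,y)>0$ for all $x\ne y$. We call $T$ *ruled* if

$$x,y\in U,\quad y-x\in N(x)\quad\Longrightarrow\quad P(x,y)=0. \tag{1}$$

Monotonicity does not imply (1), even when $E$ has constant rank. For example, take

$$T(x_1,x_2)=(x_1^3/3,\ x_2+x_1^2). \tag{2}$$

The quadratic form of $E(x)$ is $(p,q)\mapsto(x_1p+q)^2$. Thus $E$ has rank one everywhere, although $T$ is strictly monotone.

Diagonal subdifferentials of concave-convex $C^2$ bifunctions turn out to lie between gradients and general monotone maps. In Section 2 we extend both items of Theorem 2 to them, assuming that the local modulus of continuity of $D^2f$ is $o(1/\log(1/t))$. This is the Dini–Lipschitz condition of Fourier analysis. Local Hölder continuity of $DS_f$ can be assumed instead.

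In Section 3 we show that $o$ cannot be replaced by $O$. In every dimension $n\ge2$ there is a concave-convex bifunction, whose Hessian has modulus $O(1/\log(1/t))$, generating an operator which is strictly monotone but is strongly monotone on no open set. In particular, the $C^2$ hypothesis of Theorem 2 does not suffice for bifunctions.

In Section 4 we show that, for monotone $C^\infty$ operators with $E$ of constant rank, (1) is the only local obstruction to being generated by a smooth concave-convex bifunction.

To our knowledge, neither the restriction (1) nor the threshold appears in earlier work on these operators. The proof in Section 2 bisects a curve tangent to the kernels and follows a corrected version of $P$ through the successive scales. The example in Section 3 uses up a positive defect through oscillations of increasing frequency, an idea which comes from Nash [10]. A comparable contrast between rigidity and flexibility is known for isometric immersions, where it occurs on the Hölder scale; see [4].

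## 2 Ruled diagonal subdifferential operators for a concave-convex $f$

From now on $U\subset\mathbb R^n$ is nonempty, open and convex, and $|\cdot|$ denotes the Euclidean norm and the induced operator norms. For $f:U\times U\to\mathbb R$ we consider the following assumptions, labeled as in [8].

A1) $f(\cdot,y)$ is concave for each $y\in U$.

A2) $f(x,\cdot)$ is convex for each $x\in U$.

A3) $f$ vanishes on the diagonal.

If $f$ is also differentiable, then $S_f(x)=\nabla_2f(x,x)=-\nabla_1f(x,x)$. If $f$ is of class $C^2$ and $B\subset U$ is a closed ball, let $\omega_B(t)$ be the supremum of $|D^2f(x,y)-D^2f(x',y')|$ over $x,x',y,y'\in B$ with $|x-x'|\le t$ and $|y-y'|\le t$. We will use one of two smoothness assumptions.

B1) $f$ is of class $C^2$, and $\omega_B(t)\log(1/t)\to0$ as $t\to0^+$, for every closed ball $B\subset U$.

B2) $f$ is of class $C^2$, and $DS_f$ is locally Hölder continuous.

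We begin with some facts which involve only the operator.

**Proposition 1.** *Let $T:U\to\mathbb R^n$ be monotone and of class $C^1$.*

*i) $P(x,y)=0$ if and only if $y-x\in N(z)$ for all $z\in[x,y]$.*

*ii) Suppose that for each $x\in U$ and $v\in N(x)$ we have $v\in N(x+tv)$ for all small $|t|$. Then $T$ is ruled.*

*iii) If $T$ is ruled and $E$ has constant rank, then the sets $F(x)=U\cap(x+N(x))$ form a partition of $U$. On each of them $N$ is constant, $T$ is affine and $P$ vanishes.*

*Proof.* Item (i) follows from the positive semidefiniteness of $E$ and the formula

$$P(x,y)=\int_0^1\langle E(x+t(y-x))(y-x),y-x\rangle\,dt. \tag{3}$$

In (ii), the set of $t$ with $v\in N(x+tv)$ is open and closed in the interval $\{t:x+tv\in U\}$. Hence it is the whole interval, and (i) applies.

For (iii), take $y\in F(x)$. Since $x$ minimizes $P(\cdot,y)$, differentiation gives $T(y)=T(x)-DT(x)^t(y-x)$. So $T$ is affine on $F(x)$, and for $y,y'\in F(x)$ we get $P(y,y')=-\langle E(x)(y'-y),y'-y\rangle=0$. By (i), $N(x)\subset N(y)$. These subspaces have the same dimension, so $N(y)=N(x)$ and $F(y)=F(x)$. □

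Now let $f$ be of class $C^2$ and satisfy (A1)–(A3), and put $T=S_f$. Replacing $f$ by $\frac12(f(x,y)-f(y,x))$ preserves $T$ and all the assumptions above. In the rest of this section we may therefore suppose that $f$ is *skew*, that is, $f(x,y)=-f(y,x)$.

Write $H=\nabla_2^2f$. The matrix of mixed second derivatives of a skew $f$ is antisymmetric on the diagonal, so $H(x,x)=E(x)$. Moreover, the function $\Phi(x,y)=f(x,y)-\langle T(x),y-x\rangle$ satisfies

$$\Phi\ge0,\qquad \Phi(x,y)+\Phi(y,x)=P(x,y). \tag{4}$$

We will use the standard Landau–Glaeser inequality in the following form. If $\psi\ge0$ is of class $C^2$ on $[-r,r]$, and $L>0$ is such that $\psi''\le L$ and $2\psi(0)\le Lr^2$, then

$$\psi'(0)^2\le2L\psi(0). \tag{5}$$

If $\psi(0)>0$, this follows by taking $\rho=\pm\sqrt{2\psi(0)/L}$ in $0\le\psi(0)+\rho\psi'(0)+L\rho^2/2$. If $\psi(0)=0$, then $0$ is an interior minimizer.

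The first lemma controls the second differences

$$\Delta(x,y)=T(x)+T(y)-2T\Big(\frac{x+y}2\Big)$$

along a segment on which $P$ is small.

**Lemma 1.** *Let $f$ be skew, of class $C^2$, and satisfy (A1)–(A3). Let $x,y\in U$, $m=(x+y)/2$, $P=P(x,y)$ and $r,\varepsilon>0$. Suppose that $V\subset U$ contains all points at distance at most $r$ from $[x,y]$, that any two values of $D^2f$ on $V\times V$ differ by at most $\varepsilon$, and that $2P\le\varepsilon r^2$.*

*i) Both $\Delta(x,m)$ and $\Delta(m,y)$ are within $30\sqrt{\varepsilon P}$ of $\frac14\Delta(x,y)$.*

*ii) If $|w|=1$, $L\ge\varepsilon$ and $\langle Hw,w\rangle\le L$ on $V\times V$, then*

$$|\langle\Delta(x,y),w\rangle|\le\sqrt{LP}+24\sqrt{\varepsilon P}.$$

*Proof.* Fix a unit vector $w$. For $s,t\in[0,1]$, put $x_t=x+t(y-x)$ and

$$a(s,t)=\langle\nabla_2f(x_s,x_t),w\rangle .$$

By (3) and (4), $0\le\Phi(x_s,x_t)\le P(x_s,x_t)\le P$. Let $\delta^2$ denote a centered second difference in the variable $t$, with its three nodes in $[0,1]$. For $|\rho|\le r$, define

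$$\psi_1(\rho)=\delta^2f(x_s,x_t+\rho w),\qquad \psi_2(\rho)=\delta^2f(x_s+\rho w,x_t).$$

Both functions are nonnegative by (A2), and they satisfy $\psi_i''\le2\varepsilon$ and $\psi_i(0)=\delta^2\Phi(x_s,x_t)\le2P$. Also $\psi_1'(0)=\delta^2a(s,t)$ and, since $f$ is skew, $\psi_2'(0)=-\delta^2a(t,s)$. By (5), all second differences of $a$, in either variable, are bounded in absolute value by $\eta=3\sqrt{\varepsilon P}$.

A continuous function on $[0,1]$ with second differences bounded by $\eta$ is within $\eta$ of its affine interpolant at the endpoints. To see this, center a second difference at a point of largest deviation, with one node at the nearer endpoint. Using this fact in each variable, we find that $a$ is within $2\eta$ of the separately affine function which agrees with it at the corners of $[0,1]^2$. Hence $\langle T(x_t),w\rangle=a(t,t)$ is within $2\eta$ of a polynomial of degree at most two whose coefficient of $t^2$ is

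$$b=a(0,0)+a(1,1)-a(0,1)-a(1,0).$$

Consequently,

$$\Big|\langle\Delta(x,y),w\rangle-\frac b2\Big|\le8\eta,\qquad \Big|\langle\Delta(x,m),w\rangle-\frac b8\Big|\le8\eta,\qquad \Big|\langle\Delta(m,y),w\rangle-\frac b8\Big|\le8\eta. \tag{6}$$

Since $w$ is arbitrary, (i) follows.

For (ii), apply (5) to $\rho\mapsto\Phi(x,y+\rho w)$ and to $\rho\mapsto\Phi(y,x+\rho w)$. This gives

$$|a(0,1)-a(0,0)|\le\sqrt{2L\Phi(x,y)},\qquad |a(1,0)-a(1,1)|\le\sqrt{2L\Phi(y,x)}.$$

By (4) we get $|b|\le2\sqrt{LP}$, and (ii) follows from (6). □

We apply Lemma 1 to the chords of a curve which is tangent to the kernels.

**Lemma 2.** *Assume (A1)–(A3), and either (B1) or (B2). Let $x^0\in U$ and $v\in\mathbb R^n$, and let $Z\neq\{0\}$ be a subspace on which $E(x^0)$ is positive definite. Let $\gamma$ be a $C^1$ curve in $U$, defined near $0$, such that*

$$\gamma(0)=x^0,\qquad \gamma'(t)\in N(\gamma(t)),\qquad \gamma(t)\in x^0+tv+Z.$$

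*Then $P(\gamma(s),\gamma(t))=0$ for all $s,t$ close enough to $0$.*

*Proof.* For $\zeta\in Z$ and $\xi\in\mathbb R^n$, put

$$\|\zeta\|^2=\langle E(x^0)\zeta,\zeta\rangle,\qquad \|\xi\|_*=\max\{\langle\xi,\zeta\rangle:\zeta\in Z,\ \|\zeta\|\le1\}.$$

Choose a closed ball $B\subset U$ centered at $x^0$ such that

$$\tfrac78\|\zeta\|^2\le\langle H(x,y)\zeta,\zeta\rangle\le\tfrac98\|\zeta\|^2\qquad\forall x,y\in B,\ \zeta\in Z. \tag{7}$$

Write $\omega=\omega_B$, and let $\bar\omega$ be the modulus of continuity of $DT$ on $B$, so that $\bar\omega\le2\omega$. Let $M\ge1$ be a Lipschitz constant for $\gamma$ near $0$, and set $\varepsilon(h)=\omega(6Mh)+h$.

We consider intervals $I=[s,t]\subset[-\ell,\ell]$ of length $h>0$. The number $\ell>0$ will be decreased finitely many times, and $K$ denotes constants independent of $I$ and $\ell$. Put $x=\gamma(s)$, $y=\gamma(t)$ and

$$P_I=P(x,y),\qquad D_I=\|\Delta(x,y)\|_*,\qquad Q_I=P_I-\tfrac12D_I^2.$$

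We first compare $Q_I$ with $P_I$. The matrix $W=DT-E$ is antisymmetric, and $(T\circ\gamma)'=W(\gamma)\gamma'$. Therefore

$$P_I=\int_s^t\big\langle[W(\gamma(\tau))-W(x)]\gamma'(\tau),\,y-x\big\rangle\,d\tau\le M^2h^2\bar\omega(Mh). \tag{8}$$

So Lemma 1 applies with $r=2Mh$, $\varepsilon=\varepsilon(h)$, and $V$ the closed ball of radius $3Mh$ centered at $x$, which lies in $B$ for small $\ell$. For unit vectors $w\in Z$ we may take $L=\frac98\|w\|^2$, which is at least $\varepsilon$ for small $\ell$. We obtain $D_I\le(\sqrt{9/8}+K\sqrt\varepsilon)\sqrt{P_I}$. Thus $D_I^2\le\frac43P_I$ for small $\ell$, and

$$\tfrac13P_I\le Q_I\le P_I. \tag{9}$$

Next we compare $I$ with its halves $I_1,I_2$. Put $m=(x+y)/2$, $z=\gamma((s+t)/2)$ and $\zeta=z-m$. The last assumption on $\gamma$ gives $\zeta\in Z$. Expanding the inner products, we find

$$2(P_{I_1}+P_{I_2})=P_I+4P(m,z)-2\langle\Delta(x,y),\zeta\rangle .$$

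By (3) and (7), $4P(m,z)\ge\frac72\|\zeta\|^2$. Since $3\|\zeta\|^2-2D_I\|\zeta\|\ge-\frac13D_I^2$, it follows that

$$2(P_{I_1}+P_{I_2})\ge P_I-\tfrac13D_I^2+\tfrac12\|\zeta\|^2. \tag{10}$$

The vector

$$\Delta(x,z)-\Delta(x,m)=\int_0^1\Big[DT(m+\tau\zeta)-DT\Big(\frac{x+m+\tau\zeta}2\Big)\Big]\zeta\,d\tau$$

has Euclidean norm at most $2\varepsilon|\zeta|$, and so does $\Delta(z,y)-\Delta(m,y)$. Lemma 1(i) now gives $D_{I_i}\le\frac14D_I+K\sqrt{\varepsilon P_I}+K\varepsilon\|\zeta\|$ for $i=1,2$. Using $(a+b)^2\le\frac43a^2+4b^2$, we get

$$D_{I_1}^2+D_{I_2}^2\le\tfrac16D_I^2+K\varepsilon P_I+K\varepsilon^2\|\zeta\|^2. \tag{11}$$

Subtract (11) from (10). For small $\ell$ the resulting coefficient of $\|\zeta\|^2$ is nonnegative, while the terms in $D_I^2$ add up to $-\frac12D_I^2$. In view of (9), there is a constant $K_0$ such that

$$\big(1-K_0\varepsilon(h)\big)Q_I\le2(Q_{I_1}+Q_{I_2}). \tag{12}$$

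We may assume that $K_0\varepsilon(2\ell)\le\frac12$. Fix $I$ and put $h_j=2^{-j}h$. Apply (12) through $k$ successive bisections, and estimate each of the $2^k$ resulting terms by (8) and (9). Since $1-u\ge e^{-2u}$ on $[0,\frac12]$, we obtain

$$Q_I\le M^2h^2\,\bar\omega(Mh_k)\,\exp\Big(2K_0\sum_{j=0}^{k-1}\varepsilon(h_j)\Big). \tag{13}$$

Under (B1), $\varepsilon(h_j)=o(1/j)$, so the sum is $o(\log k)$, while $\bar\omega(Mh_k)=o(1/k)$. Under (B2), the sum is $o(k)$, while $\bar\omega(Mh_k)=O(2^{-\alpha k})$ for some $\alpha>0$. In both cases the right hand side of (13) tends to $0$ as $k\to\infty$. Hence $P_I=0$ by (9). □

Suppose now that $E$ has constant rank. Fix $x^0\in U$, and let $\Pi$ be the orthogonal projection onto $Z=N(x^0)^\perp$. For $x$ near $x^0$ the matrix $E(x)$ is positive definite on $Z$, so $\mathbb R^n=N(x)\oplus Z$. The projection onto $Z$ along $N(x)$ is

$$\Pi_x=\big(\Pi E(x)|_Z\big)^{-1}\Pi E(x), \tag{14}$$

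which is as smooth in $x$ as $E$ is.

**Theorem 3.** *Let $U\subset\mathbb R^n$ be open and convex. Assume that $f$ satisfies (A1)–(A3), and either (B1) or (B2). Let $E$ be the symmetric part of $DS_f$.*

*i) If $E$ has constant rank, then $S_f$ is ruled. In particular, the sets $U\cap(x+\ker E(x))$ form a partition of $U$, and $S_f$ is affine on each of them.*

*ii) If $S_f$ is strictly monotone, then it is strongly monotone near each point of a dense open subset of $U$.*

*Proof.* i) If the rank is zero, use (3). Otherwise, take $x^0\in U$ and $v\in N(x^0)$. By Peano's theorem, the problem

$$\gamma'=v-\Pi_\gamma v,\qquad\gamma(0)=x^0,$$

has a $C^1$ solution near $0$. It satisfies the hypotheses of Lemma 2 with $Z=N(x^0)^\perp$. So $P(x^0,\gamma(t))=0$ for small $|t|$, and Proposition 1(i) gives $\gamma(t)-x^0\in N(x^0)$. Since this vector also lies in $tv+Z$, it equals $tv$. Thus $v=\gamma'(t)\in N(x^0+tv)$ for small $|t|$, and items (ii) and (iii) of Proposition 1 apply.

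ii) The rank of $E$ is lower semicontinuous and takes finitely many values, so it is locally constant on a dense open set. On any open ball where it is constant, $S_f$ is ruled by (i). Strict monotonicity and (1) then force $N=\{0\}$ on that ball. □

## 3 A degenerate diagonal subdifferential operator at the logarithmic threshold

When the modulus of $D^2f$ is comparable to $1/\log(1/t)$, the exponential in (13) grows like a power of $k$, and the argument above breaks down. We show that the conclusion breaks down too.

**Theorem 4.** *For every $n\ge2$ there exist a skew $C^2$ bifunction $f$ on $\mathbb R^n\times\mathbb R^n$ satisfying (A1)–(A3), and a constant $K_1$, such that:*

*i) $|D^2f(z)-D^2f(z')|\le K_1/\log(1/|z-z'|)$ for all $z,z'\in\mathbb R^{2n}$ with $0<|z-z'|\le\frac12$;*

*ii) $S_f$ is strictly monotone;*

*iii) the symmetric part of $DS_f$ has rank $n-1$ at every point.*

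*In particular, $S_f$ is not ruled, and it is not strongly monotone on any nonempty open set.*

*Proof.* It suffices to treat $n=2$, since for larger $n$ one can add $\frac12\sum_{i\ge3}(y_i^2-x_i^2)$.

Fix an even $C^\infty$ function $\chi:\mathbb R\to[0,1]$ which equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$. The construction depends on a number $\kappa\in(0,1)$ and an integer $j_0\ge2/\kappa$, to be chosen later. In this proof, $K$ denotes constants which depend only on $\chi$.

We start with some functions of one variable. Put $\lambda_j=4^j$ and, for $k\ge j_0$,

$$\theta_k(t)=\sum_{j=j_0+1}^kj^{-2}\cos(\lambda_jt),\qquad \sigma_k=\frac12\sum_{j>k}j^{-4}.$$

Thus $\theta_{j_0}=0$, and $\theta_k$ converges uniformly to a function $\theta$. We have

$$|\theta_k|\le1,\qquad|\theta_k^{(i)}|\le2k^{-2}\lambda_k^i\quad(i\ge1),\qquad\sigma_k\ge\tfrac1{48}k^{-3}. \tag{15}$$

For $j>j_0$, define $\alpha_j(t)=2j^{-2}\lambda_j^{-1}\sin(\lambda_jt)$, and let $\delta_j$ be determined by

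$$\delta_j(0)=0,\qquad\delta_j'(t)=-\tfrac32j^{-4}\cos(2\lambda_jt)-\theta_{j-1}'(t)\alpha_j(t).$$

The last expression is a combination of cosines with frequencies in $[\lambda_j/2,2\lambda_j]$, and the absolute values of its coefficients add up to at most $Kj^{-4}$. Hence

$$|\delta_j^{(i)}|\le Kj^{-4}\lambda_j^{i-1}\qquad(0\le i\le3). \tag{16}$$

Set $\beta_j=\theta_j\alpha_j+\delta_j$. Differentiation gives

$$\alpha_j'=2(\theta_j-\theta_{j-1}),\qquad\beta_j'=(\theta_j^2+\sigma_j)-(\theta_{j-1}^2+\sigma_{j-1}). \tag{17}$$

For $x,y\in\mathbb R^2$, write

$$m=\frac{x_1+y_1}2,\qquad d=y_1-x_1,\qquad e=y_2-x_2,\qquad\zeta_j=e+\theta_j(m)d.$$

With $h_j=\kappa/(j\lambda_j)$, define

$$G_j(x,y)=\chi(\lambda_jd)\,\chi(\zeta_j/h_j)\,\big[\alpha_j(m)\zeta_j+\delta_j(m)d\big], \tag{18}$$

$$f(x,y)=\tfrac12(y_2^2-x_2^2)+\sigma_{j_0}md+\sum_{j>j_0}G_j(x,y). \tag{19}$$

The bracket in (18) equals $\alpha_j(m)e+\beta_j(m)d$. Interchanging $x$ and $y$ fixes $m$ and changes the signs of $d$, $e$ and $\zeta_j$. Hence every term of (19) is skew.

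*Supports.* The function $G_j$ vanishes outside the closed set $\Omega_j$, and both cutoffs equal $1$ on the open set $\Omega_j'$, where

$$\Omega_j=\{|\lambda_jd|\le2,\ |\zeta_j|\le2h_j\},\qquad\Omega_j'=\{|\lambda_jd|<1,\ |\zeta_j|<h_j\}.$$

On $\Omega_{j+1}$ we have $|\lambda_jd|\le\frac12$ and

$$|\zeta_j|\le2h_{j+1}+j^{-2}|d|\le\frac{h_j}2+\frac{h_j}{2\kappa j}<h_j.$$

Therefore

$$\Omega_{j+1}\subset\Omega_j'\subset\Omega_j. \tag{20}$$

The intersection of all these sets is the diagonal.

*Derivatives of $G_j$.* Fix a point of $\Omega_j$, and let $\bar m$ be the value of $m$ there. We regard $G_j$ as a function of the three linear variables

$$\xi_1=\lambda_jm,\qquad\xi_2=\lambda_jd,\qquad\xi_3=\big(e+\theta_j(\bar m)d\big)/h_j.$$

With $\nu_j=\kappa j^{-3}\lambda_j^{-2}$, we have

$$\frac{\zeta_j}{h_j}=\xi_3+\frac j\kappa\big(\theta_j(m)-\theta_j(\bar m)\big)\xi_2,$$

$$\frac{G_j}{\nu_j}=\chi(\xi_2)\,\chi\Big(\frac{\zeta_j}{h_j}\Big)\Big[2\,\frac{\zeta_j}{h_j}\sin\xi_1+\frac{j^4\lambda_j\delta_j(m)}{\kappa j}\,\xi_2\Big].$$

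By (15), (16) and $\kappa j\ge2$, all derivatives of $G_j/\nu_j$ with respect to $\xi$, of order at most three, are bounded by $K$ at the chosen point. Since $\lambda_j\le1/h_j$, returning to the original variables gives

$$|G_j|+|DG_j|\le K\lambda_j^{-1},\qquad|D^2G_j|\le\frac K{\kappa j},\qquad|D^3G_j|\le\frac{K\lambda_j}{\kappa^2}. \tag{21}$$

A displacement $w=(p,q)$ of $y$ changes $\xi$ by $(\lambda_jp/2,\ \lambda_jp,\ (q+\theta_j(\bar m)p)/h_j)$. So we also have, everywhere,

$$|\langle\nabla_2^2G_j\,w,w\rangle|\le K\Big[\kappa j^{-3}p^2+\frac{(q+\theta_j(m)p)^2}{\kappa j}\Big]. \tag{22}$$

On $\Omega_j'$ the bound for $D^2G_j$ improves. There $G_j=\alpha_j(m)e+\beta_j(m)d$ and $|d|+|e|\le3/\lambda_j$. Since $|\alpha_j^{(i)}|+|\beta_j^{(i)}|\le Kj^{-2}\lambda_j^{i-1}$ for $i=1,2$, we get $|D^2G_j|\le Kj^{-2}$ on $\Omega_j'$. By (20), each point belongs to $\Omega_j\setminus\Omega_j'$ for at most one $j$. Hence, at every point,

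$$\sum_{j>k}|D^2G_j|\le\frac K{\kappa k}\qquad(k\ge j_0). \tag{23}$$

*Smoothness of $f$.* By (21) and (23), the series in (19) converges uniformly together with its first and second derivatives. Thus $f$ is of class $C^2$, and $D^2f$ is bounded. If $|z-z'|=t$ is small, choose $k\ge j_0$ with $\lambda_k\le t^{-1/2}<\lambda_{k+1}$. Using (21) for $j\le k$ and (23) for $j>k$, we find

$$|D^2f(z)-D^2f(z')|\le\frac{K\lambda_kt}{\kappa^2}+\frac K{\kappa k}=O\Big(\frac1{\log(1/t)}\Big).$$

This proves (i).

*Convexity of $f(x,\cdot)$.* Put $A_k=\sum_{j_0<j\le k}\alpha_j$ and $B_k(t)=\sigma_{j_0}t+\sum_{j_0<j\le k}\beta_j(t)$. By (17),

$$A_k'=2\theta_k,\qquad B_k'=\theta_k^2+\sigma_k. \tag{24}$$

Take $x\ne y$, and let $k\ge j_0$ be the smallest index such that $(x,y)\notin\Omega_{k+1}'$. By (20), near $(x,y)$ we have $f=f_k+G_{k+1}$, where

$$f_k=\tfrac12(y_2^2-x_2^2)+A_k(m)e+B_k(m)d.$$

For $w=(p,q)$, (24) yields

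$$\langle\nabla_2^2f_k\,w,w\rangle=(q+\theta_k(m)p)^2+\big(\sigma_k+\tfrac12\theta_k'(m)\zeta_k\big)p^2.$$

If $k=j_0$, then $\theta_k'=0$. Otherwise $(x,y)\in\Omega_k'$, and (15) gives $\frac12|\theta_k'(m)\zeta_k|\le\kappa k^{-3}$. Moreover,

$$(q+\theta_{k+1}(m)p)^2\le2(q+\theta_k(m)p)^2+2k^{-4}p^2.$$

Combining these facts with (15) and (22), we obtain

$$\langle\nabla_2^2f\,w,w\rangle\ge\Big(1-\frac K{\kappa k}\Big)(q+\theta_k(m)p)^2+\Big(\frac1{48}-K\kappa-\frac K{\kappa k^2}\Big)\frac{p^2}{k^3}.$$

Choose first $\kappa$ small and then $j_0$ large, so that both coefficients are positive for all $k\ge j_0$. Then $\nabla_2^2f$ is positive semidefinite off the diagonal, and by continuity on it as well. So (A2) holds. Since $f$ is skew, (A1) and (A3) follow.

*The operator.* The diagonal lies in every $\Omega_j'$. Differentiating (19) term by term gives

$$S_f(x)=\big(B(x_1),\ x_2+A(x_1)\big),$$

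where $A=\lim A_k$ and $B=\lim B_k$. By (24), $A'=2\theta$ and $B'=\theta^2$. Therefore

$$\langle E(x)w,w\rangle=(q+\theta(x_1)p)^2, \tag{25}$$

which proves (iii).

Suppose that $P(x,y)=0$ for some $x\ne y$. By (3) and (25), $x_1\ne y_1$ and $\theta$ is constant between $x_1$ and $y_1$. Take a smooth function $\varphi$ supported in that interval, with integral $1$. Since $\theta$ is constant on the support of $\varphi$, integration by parts gives

$$\int\theta(t)\varphi(t)\cos(\lambda_jt)\,dt=O(\lambda_j^{-1}).$$

On the other hand, $|\lambda_i\pm\lambda_j|\ge\lambda_j/2$ for $i\ne j$. Inserting the series for $\theta$ therefore shows that the same integral equals $\frac12j^{-2}+O(\lambda_j^{-1})$. This is impossible for large $j$, and (ii) follows. □

## 4 Operators generated by a smooth concave-convex $f$

Theorem 4 shows that the modulus in (B1) is sharp. We now show that, locally and for smooth operators, nothing can be added to the conclusion of Theorem 3(i).

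We start from the bifunction $\frac12\langle T(x)+T(y),y-x\rangle$. An expression of this form is used in [5] for small perturbations of the identity. Since $E$ may be singular here, a correction term is needed.

**Theorem 5.** *Let $U\subset\mathbb R^n$ be open and convex, and let $T:U\to\mathbb R^n$ be monotone and of class $C^\infty$, with $E$ of constant rank. The following statements are equivalent.*

*i) Each point of $U$ has an open convex neighborhood on which $T$ is generated by a $C^2$ bifunction satisfying (A1)–(A3).*

*ii) $T$ is ruled.*

*iii) Each point of $U$ has an open convex neighborhood on which $T$ is generated by a skew $C^\infty$ bifunction satisfying (A1)–(A3).*

*Proof.* Clearly (iii) implies (i). The bifunctions in (i) satisfy (B2), so (i) implies (ii) by Theorem 3(i) and Proposition 1.

Assume (ii), and translate the given point to $0$. Let $Z=N(0)^\perp$, and define $\rho(x)=\Pi_xx$ near $0$, with $\Pi_x$ as in (14) (and $\Pi_x=0$ if $Z=\{0\}$). Thus $\rho(x)$ is the point at which $F(x)$ meets $Z$. The map $\rho$ is smooth, and by Proposition 1(iii) its level sets near $0$ are the sets $F(x)$. Consider

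$$f=f_0+\Lambda g,$$

$$f_0(x,y)=\tfrac12\langle T(x)+T(y),y-x\rangle,\qquad g(x,y)=|\rho(y)-\rho(x)|^2\big(|y|^2-|x|^2\big),$$

where $\Lambda>0$. This bifunction is smooth and skew, and $\nabla_2f(x,x)=T(x)$. It remains to choose $\Lambda$ and $r\in(0,1)$ so that $\nabla_2^2f(x,y)$ is positive semidefinite for $|x|,|y|<r$.

Put $\delta=|\rho(y)-\rho(x)|$. Below, $K$ and $c$ are positive constants independent of $\Lambda$ and of small $r$. The map $x\mapsto(I-\Pi)x+\rho(x)$ has derivative $I$ at $0$, so it is a local diffeomorphism. The preimage $\tilde x$ of $(I-\Pi)x+\rho(y)$ under this map lies in $F(y)$ and satisfies $|\tilde x-x|\le K\delta$.

Write an arbitrary vector as $v+w$, with $v\in N(y)$ and $w\in Z$. Let $H_0=\nabla_2^2f_0=\frac12\nabla_2^2P$. Since $T$ is affine on $F(y)$ and $\langle DT(y)v,v\rangle=0$, the function $t\mapsto P(x',y+tv)$ is affine for every $x'$. Hence $\langle H_0(x',y)v,v\rangle=0$ for every $x'$.

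The matrix $H_0(\tilde x,y)$ is positive semidefinite, because $y$ minimizes $P(\tilde x,\cdot)$. It follows that $H_0(\tilde x,y)v=0$. Since $H_0$ is smooth and $H_0(0,0)=E(0)$, at $(x,y)$ we have

$$\langle H_0v,v\rangle=0,\qquad|\langle H_0v,w\rangle|\le K\delta|v||w|,\qquad\langle H_0w,w\rangle\ge2c|w|^2. \tag{26}$$

Next let $H_1=\nabla_2^2g$. The factor $R=|\rho(y)-\rho(x)|^2$ is constant when $y$ moves along $v$. It satisfies $|\nabla_2R|\le K\delta$ and, because $D\rho(y)v=0$, also $|\nabla_2^2R\,v|\le K\delta|v|$. Since $\delta\le Kr$, the product rule gives

$$\langle H_1v,v\rangle=2\delta^2|v|^2,\qquad|\langle H_1v,w\rangle|\le Kr\delta|v||w|,\qquad|\langle H_1w,w\rangle|\le Kr|w|^2. \tag{27}$$

Fix $K$ and $c$ for which (26) and (27) hold. Take $\Lambda=2K^2/c$, and then $r$ so small that $\Lambda r\le\min\{1,c/K\}$. We conclude that

$$\langle\nabla_2^2f\,(v+w),v+w\rangle\ge2\Lambda\delta^2|v|^2-4K\delta|v||w|+c|w|^2=\frac{(2K\delta|v|-c|w|)^2}{c}\ge0.$$

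This proves (iii). □

The constant rank assumption cannot be removed from the equivalence of (i) and (iii). Let $J$ be a rotation of $\mathbb R^2$ by a right angle, and put $T(x)=|x|^2(x+\tau Jx)$ with $\tau>0$. With $\chi$ as in Section 3, define

$$f(x,y)=\frac{|y|^4-|x|^4}4+\frac\tau4\,\chi\Big(\frac{4|y-x|^2}{|x+y|^2}\Big)|x+y|^2\langle Jx,y\rangle,$$

where the last term is taken to be $0$ when $x+y=0$. This bifunction is skew, homogeneous of degree four and smooth away from the origin, so it is of class $C^3$. On the unit sphere, $y$ stays away from $0$ on the support of the last term. Hence (A1)–(A3) hold for small $\tau$, and $S_f=T$.

Suppose that a $C^4$ bifunction satisfying (A1)–(A3) generated $T$ near $0$. It would lie between $\langle T(x),y-x\rangle$ and $\langle T(y),y-x\rangle$. Its Taylor expansion would therefore start with a concave-convex quartic form $p$ generating $T$. Let $p_i$ be the part of $p$ of degree $i$ in $x$. Convexity at $y=0$ gives $p_2\ge0$, and concavity at $x=0$ gives $p_2\le0$, so $p_2=0$. Convexity of $p(tx,\cdot)$ for all real $t$ then forces $p_1=0$, and similarly $p_3=0$. Thus $T=\nabla p_0$, which is impossible because $T$ has nonzero curl.

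Iusem and Svaiter also work under a second set of hypotheses, in which (A1) is replaced by the inequality $f(x,y)+f(y,x)\le0$; see Theorem 4 of [8]. No amount of smoothness gives our Theorem 3 in that setting. Indeed, with $T$ as in (2), the polynomial bifunction $\langle T(x),y-x\rangle$ satisfies those hypotheses and generates $T$.

We do not know whether the local bifunctions of Theorem 5 can be replaced by a single smooth one on a prescribed compact convex subset of $U$. Nor do we have a characterization near points at which the rank of $E$ changes.
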